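# Bootstrap Testing of Unrestricted Leverage-Feasible Neural Networks: Sharp Smoothing Thresholds for I.I.D. Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network strategies for outperforming a benchmark are often trained and tested on block bootstrap resamples of one return history. We determine how much noise must be added to the resampled returns for this test to be consistent, uniformly over leverage-feasible neural networks (LFNN) of arbitrary width and weights. We assume $N$ i.i.d. historical return vectors with a bounded, compactly supported density, no insolvency, a fixed number $T\ge2$ of periods, an expected blocksize bounded away from one, and a noise bandwidth $h\to0$.

If the network observes only time and its own wealth, and $T\ge3$, uniform consistency holds if and only if $Nh/\log N\to\infty$. If it also observes the benchmark wealth, the necessary and sufficient condition becomes $Nh^{2(T-1)}\to\infty$, for any number $d\ge2$ of assets.

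We also find the limit below the second threshold, for markets with zero alpha, convex objectives and blocksizes tending to infinity. If $Nh^{2(k-1)}\to\infty$ and $Nh^{2k}\to0$ for some $k<T$, the optimal bootstrap value converges to that of an investor who holds the benchmark for $k$ periods and then has perfect foresight.

## 1 Introduction

Long-horizon investors have one short return history from which to learn. Ni, Li and Forsyth (2023) deal with this by drawing many paths from the history with the stationary block bootstrap of Politis and Romano (1994). On these paths they train a leverage-feasible neural network (LFNN), whose inputs are time, the wealth of the active portfolio and the wealth of a benchmark. They then test it on new paths drawn from the same history.

Two kinds of results support this procedure. First, for a given law of returns, large networks approximate the optimal control (Ni, Li and Forsyth, 2023; van Staden, Forsyth and Li, 2023; Chen and Dang, 2026). Second, a test path almost never repeats a training path (Ni, Li, Forsyth and Carroll, 2020). Neither compares the bootstrap law with the law of the market. The comparison matters because, within a block, an investor who recognizes the current historical date knows the next return. The usual remedy for such artifacts is to add noise to the resampled data.

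This leads to our question: *how much noise is needed before a bootstrap test can be trusted for every LFNN?* The network sees two random numbers, so the theory of kernel density estimation (Devroye, 1983) suggests the condition $Nh^2\to\infty$. We show that the correct exponent is $2(T-1)$.

In Section 2, we formulate the problem. The closest work on the failure of such training is by Reppen and Soner (2023), who show that large networks observing the current returns become anticipative on a finite training set. Their effect is an in-sample one. The effect studied here concerns the law that generates both training and test paths, and it occurs even when that law has a density and returns are not among the inputs.

In Section 3, we give the thresholds. Smoothing for multistage problems was studied by Pflug and Pichler (2016); see also Backhoff et al. (2022) and Acciaio, Hou and Pammer (2025). For $N$ independent paths and a Gaussian kernel, Hou (2024) proves convergence in adapted Wasserstein distance with $h=N^{-1/(dT+2)}$. These are sufficient conditions, designed for controls that see the entire past. They leave open whether a control with two state variables needs much less smoothing.

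Our proofs of necessity use the portfolio as a memory. Hiding messages in small perturbations of a control is an old idea in decentralized control (Sandell and Athans, 1974). Coding in the order of magnitude of a signal, so that it survives multiplicative noise, is familiar from fading channels (Lapidoth and Moser, 2003).

Under Assumptions 2.1 and 2.2 (i.i.d. returns, vanishing bandwidth, nontrivial blocks), at a fixed horizon and with no bound on width or weights, we contribute the following.

(i) With the benchmark wealth as an input, the bootstrap is uniformly consistent if and only if $Nh^{2(T-1)}\to\infty$. In zero-alpha markets, this condition is also necessary and sufficient for convergence of the optimal value of the cumulative quadratic tracking and shortfall objectives.

(ii) In zero-alpha markets, for convex objectives and blocksizes tending to infinity, we find the limiting optimal value between any two consecutive critical bandwidths $N^{-1/(2k)}$.

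(iii) Without the benchmark input, and for $T\ge3$, the bootstrap is uniformly consistent if and only if $Nh/\log N\to\infty$. The dependence on the horizon in (i) is therefore caused by that one input.

## 2 Outperforming a benchmark on resampled data

### 2.1 Mathematical formulation

Fix $T\ge2$ periods and $d\ge2$ assets, of which the first $d_l$ are long-only, where $1\le d_l<d$. Let $p_{\max}\ge1$ be the leverage limit and $\mathcal S_n$ the unit simplex in $\mathbb R^n$. The feasible portfolios of Ni, Li and Forsyth (2023) form the set $\mathcal Z=\varphi(\tilde{\mathcal Z})$, where

$$\tilde{\mathcal Z}=\mathcal S_{d_l}\times\mathcal S_{d-d_l}\times[0,p_{\max}],\qquad \varphi(a,a',l)=\big(la,(1-l)a'\big).$$

This set is the union of $\mathcal S_d$ and, if $p_{\max}>1$, a second polytope of dimension $d-1$. Both contain the first basis vector. Thus $\mathcal Z$ is compact and connected, and is the closure of its interior relative to the hyperplane $\mathbf 1\cdot p=1$.

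The benchmark holds a fixed mix $\hat p\in\mathcal Z$. We fix $u\ne0$ such that $\hat p+su\in\mathcal Z$ for $0\le s\le1$. Then $\mathbf 1\cdot u=0$, so $\hat p$ and $u$ are linearly independent.

With gross returns $R_t\in\mathbb R^d$ and a cash injection $c\ge0$, the two wealth processes are

$$W_t=W_{t-1}\,p_{t-1}\cdot R_t+c,\qquad \hat W_t=\hat W_{t-1}\,\hat p\cdot R_t+c,\qquad W_0=\hat W_0=w_0>0. \tag{2.1}$$

A *control* $\pi$ is a Borel rule $p_t=\pi(t,W_t,\hat W_t)\in\mathcal Z$. The constant control $\hat p$ is denoted by $\hat\pi$.

**Assumption 2.1** (Market). The historical returns $r_1,\dots,r_N$ and the future returns are i.i.d. with a bounded density $f$. Its support lies in the interior of a compact set $K$ such that $p\cdot r>0$ for all $p\in\mathcal Z$ and $r\in K$.

**Remark 2.1** (Remark on Assumption 2.1). For returns in $K$, all wealths stay in a fixed interval $[w_-,w_+]\subset(0,\infty)$, so insolvency does not occur. Every asset is risky, as is natural for inflation-adjusted returns.

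An *objective* is a continuous function $F$ of $(W_t,\hat W_t)_{t=1}^T\in(0,\infty)^{2T}$, to be minimized. We write $F^\pi(R_1,\dots,R_T)$ for its value under $\pi$. The main examples are the cumulative quadratic tracking difference and the (unregularized) cumulative quadratic shortfall, with target rate $\beta>0$:

$$\text{(CD)}\quad\sum_{t=1}^T\big(W_t-e^{\beta t}\hat W_t\big)^2,\qquad\qquad \text{(CS)}\quad\sum_{t=1}^T\min\big(W_t-e^{\beta t}\hat W_t,0\big)^2 .$$

Some results use the following further assumption, in which $r$ has density $f$.

**Assumption Z** (Zero alpha). $\mathbb E[r\mid\hat p\cdot r]=(\hat p\cdot r)\mathbf 1$.

**Remark 2.2** (Remark on Assumption Z). This is the one-fund separation condition of Ross (1978): each asset earns the benchmark return plus conditionally centered noise. The benchmark is then optimal for every objective convex in $(W_1,\dots,W_T)$, including CD and CS (Lemma B.3). Any improvement on it reported by a test is spurious.

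### 2.2 Leverage-feasible neural networks

An LFNN is a control $\varphi\circ\zeta\circ g$. Here $g$ is a network with one sigmoid hidden layer and $d+1$ linear outputs. The map $\zeta$ applies a softmax to each of the two asset groups and $p_{\max}\cdot\mathrm{Sigmoid}$ to the last output.

Let $\mathcal N$ be the class of LFNNs with inputs $(t,W,\hat W)$, of any width and with any weights. Let $\mathcal N_0$ be the subclass with inputs $(t,W)$.

**Lemma 2.1** (Approximation of Borel controls). *For every probability measure $Q$ on $K^T$, objective $F$, control $\pi$ and $\varepsilon>0$, some $\pi'\in\mathcal N$ satisfies $\int|F^\pi-F^{\pi'}|\,dQ<\varepsilon$. If $\pi$ ignores $\hat W$, we can take $\pi'\in\mathcal N_0$.*

*Proof.* See Appendix A.1. ∎

### 2.3 Smoothed bootstrap resampling

Historical indices are read modulo $N$. The first index $I_1$ is uniform. Given $I_t$, we set $I_{t+1}=I_t+1$ with probability $q=1-1/b$. Otherwise we *restart* at a new uniform index. The resampled returns are

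$$R_t=r_{I_t}+h\xi_t,\qquad t=1,\dots,T. \tag{2.2}$$

For $h=0$ this is the stationary bootstrap with expected blocksize $b$. Smoothed block bootstraps have been used for statistical inference by Gregory, Lahiri and Nordman (2015).

**Assumption 2.2** (Resampling). The $\xi_t$ are i.i.d., independent of everything else, with a radially symmetric Lipschitz density supported in the unit ball. The bandwidth $h=h_N\ge0$ tends to zero, and $b=b_N$ satisfies $\liminf b_N>1$.

Let $\mu$ be the true law of $(R_1,\dots,R_T)$. Let $\mathbb E^*$ denote expectation under (2.2) given the history, while $\mathbb E$ and $\mathbb P$ also average over the history. Define

$$J(\pi)=\int F^\pi d\mu,\qquad J_N(\pi)=\mathbb E^*F^\pi,\qquad V=\inf_{\mathcal N}J,\qquad V_N=\inf_{\mathcal N}J_N .$$

Thus $J_N(\pi)$ is the score of $\pi$ on an infinitely large, freshly generated test set.

**Definition 2.1** (Uniform consistency). The bootstrap is *uniformly consistent* over a class of controls if, for every objective, the supremum of $|J_N(\pi)-J(\pi)|$ over the class tends to zero in probability as $N\to\infty$.

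## 3 Consistency of bootstrap testing

Assumptions 2.1 and 2.2 hold from now on.

### 3.1 Threshold with the benchmark input

The key fact is that a control can record both $\hat p\cdot R_t$ and $u\cdot R_t$ in every period while staying arbitrarily close to the benchmark. Write $\Lambda r=(\hat p\cdot r,\;u\cdot r)$.

**Lemma 3.1** (The tracking difference as a memory). *Let $1\le k<T$ and $0<\eta\le1$. There exist a control for times $0,\dots,k-1$ and $\mathbb R^2$-valued Borel functions $y_1,\dots,y_k$ of $(W_k,\hat W_k)$, none depending on the history, with the following property. If $R_t\in K$ and $|u\cdot R_t|\ge\eta$ for all $t\le k$, then*

$$|W_t-\hat W_t|\le\eta\quad\text{and}\quad|y_t-\Lambda R_t|\le\eta\qquad\text{for all }t\le k .$$

*Proof.* See Appendix B.1. ∎

**Theorem 3.1** (Threshold for $\mathcal N$).

*(i) The bootstrap is uniformly consistent over $\mathcal N$ if and only if*

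$$Nh^{2(T-1)}\to\infty. \tag{3.1}$$

*(ii) Under Assumption Z, for the CD or CS objective, $V_N\to V$ in probability if and only if (3.1) holds. If (3.1) fails, then $\liminf\mathbb EV_N<V$.*

*Proof.* See Appendix B.3. ∎

**Remark 3.1** (Remark on Theorem 3.1). Each period reveals at most two linear functions of the return vector, however many assets there are. The last decision can therefore use at most $2(T-1)$ numbers. By Lemma 3.1, the current pair of wealths can carry that many, to any accuracy.

### 3.2 The limit below the threshold

For $1\le k\le T$, let $F_k^\pi(R_1,\dots,R_T)$ be the minimum of $F$ over $p_k,\dots,p_{T-1}\in\mathcal Z$, when $p_0,\dots,p_{k-1}$ are chosen by $\pi$. This describes an investor who gains perfect foresight at time $k$. In particular, $F_T^\pi=F^\pi$. Put

$$L_k=\inf_\pi\int F_k^\pi\,d\mu,\qquad U_k=\int F_k^{\hat\pi}\,d\mu .$$

**Theorem 3.2** (Limiting optimal value). *Let $b_N\to\infty$ and $1\le k<T$. Suppose that $Nh^{2(k-1)}\to\infty$ and $Nh^{2k}\to0$, with the convention $h^0=1$.*

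*(i) For every objective, $L_k\le\liminf\mathbb EV_N\le\limsup\mathbb EV_N\le U_k$.*

*(ii) Under Assumption Z, if $F$ is convex in $(W_1,\dots,W_T)$, then $V_N\to U_k$ in probability.*

*(iii) Under Assumption Z, for the CS objective, $U_1<U_2<\dots<U_T=V$.*

*Proof.* See Appendix B.4. ∎

### 3.3 Threshold without the benchmark input

**Theorem 3.3** (Threshold for $\mathcal N_0$). *Let $T\ge3$. The bootstrap is uniformly consistent over $\mathcal N_0$ if and only if $Nh/\log N\to\infty$.*

*Proof.* See Appendix C. ∎

**Remark 3.2** (Remark on Theorem 3.3). The objective may still depend on $\hat W$. Only the input is removed. The control can then distinguish about $1/h$ wealth levels, and its choice of portfolio at each level carries about $\log(1/h)$ bits. This is the source of the logarithm.

### 3.4 Insights from the thresholds

Take $h=N^{-\alpha}$, where $\alpha>0$ and $1/(2\alpha)$ is not an integer. In the setting of Theorem 3.2(ii), the limit of $V_N$ is $U_k$ with $k=\min(T,\lceil1/(2\alpha)\rceil)$. Smoothing thus delays foresight by $k$ periods. The familiar bandwidth $N^{-1/5}$ gives a delay of only three periods at any horizon $T\ge4$. The unsmoothed bootstrap has $k=1$.

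The high-inflation study of Ni, Li and Forsyth (2023) has $T=120$ months. At this horizon the critical bandwidth for $\mathcal N$ is of order $N^{-1/238}$, so halving it requires multiplying the length of the history by $2^{238}$. For $\mathcal N_0$ it is of order $(\log N)/N$.

These results do not show that the findings of that study are spurious. It uses ten hidden nodes. With fixed bounds on width and weights, the functions $F^\pi$ are equicontinuous, and Lemma B.2 with $m=0$ gives uniform consistency even for $h=0$. Our controls rely on extremely small wealth differences, and we do not claim that gradient methods find them. The conclusion is that, unless (3.1) holds, a guarantee for the test must use some restriction on the network or its training. A short list of inputs and a fresh random seed do not suffice.

## 4 Conclusion

For i.i.d. returns with a bounded, compactly supported density and a fixed horizon, we have found the exact amount of smoothing that makes the block bootstrap uniformly consistent over unrestricted LFNNs. For $T\ge3$, adding the benchmark wealth as an input changes the condition from $Nh/\log N\to\infty$ to $Nh^{2(T-1)}\to\infty$. Between critical bandwidths, with long blocks, zero alpha and a convex objective, the optimal bootstrap value is that of delayed perfect foresight.

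We have not determined this limit for fixed blocksizes, and for markets with alpha we have only the bounds of Theorem 3.2(i). The threshold for weights bounded by a power of $N$ also remains open.

## Appendix A. Technical preliminaries

Constants $C$ may depend on the model and the objective, but not on $N$, the history or the control. We take $N\ge T$ so large that all resampled returns lie in $K$. Objectives are bounded and uniformly continuous on the attainable wealth paths.

### A.1 Proof of Lemma 2.1

The map $\varphi$ has a Borel right inverse: normalize each group of weights, using a fixed point of the simplex when the group sums to zero. Hence $\pi=\varphi\circ\omega$ for a Borel map $\omega$ into the compact convex set $\tilde{\mathcal Z}$.

Apply Lusin's theorem to the sum of the laws of the $T$ states visited by $\pi$ under $Q$. Extend by Tietze's theorem and project onto $\tilde{\mathcal Z}$. This gives a continuous $\omega'$ that agrees with $\omega$ at all visited states, with probability arbitrarily close to one. On this event the two controls generate the same path.

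Mixing with a relative interior point approximates $\omega'$ uniformly by a continuous map into the relative interior of $\tilde{\mathcal Z}$. Taking logarithms and a logit writes this map as $\zeta\circ g$ with $g$ continuous. One-hidden-layer sigmoid networks approximate every continuous function uniformly on compact sets (Cybenko, 1989). So $\varphi\circ\omega'$ is a uniform limit of LFNNs. As it is uniformly continuous, induction in (2.1) shows that the wealth paths also converge uniformly. The same proof applies with inputs $(t,W)$. ∎

Taking $Q$ to be the average of $\mu$ and the bootstrap law shows that the suprema and infima over $\mathcal N$ equal those over all controls. The same holds for $\mathcal N_0$ and controls that ignore $\hat W$. We use this throughout. These quantities are measurable, since they can be computed over rational weights. They are also bounded, so convergence in probability is equivalent to convergence in $L^1$.

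### A.2 Four elementary facts

**(F1)** The image of $r$ under a linear map of full row rank has a bounded density, with a bound that is locally uniform in the map. The law $f_h$ of $r+h\xi$ converges to $f$ in total variation.

**(F2)** Each $I_t$ is uniform. Given the restart times, indices in one block are distinct and indices in different blocks are independent. Hence $I_1,\dots,I_T$ are distinct except with probability at most $T^2/N$.

**(F3)** For $M$ fixed Borel functions $g$ on $K^T$ bounded by one,

$$\mathbb E\max_g\Big|\mathbb E^*g(r_{I_1},\dots,r_{I_T})-\int g\,d\mu\Big|\le C\sqrt{\log(2M)/N}.$$

Indeed, changing one $r_i$ changes $\mathbb E^*g$ by at most $2T/N$. By the bounded differences inequality (McDiarmid, 1989), $\mathbb E^*g$ is sub-Gaussian with variance proxy $T^2/N$. By (F2), its mean is within $2T^2/N$ of $\int g\,d\mu$.

**(F4)** Since $u\cdot r$ is atomless, a suitable difference of two bump functions gives a continuous $\chi$ with

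$$\chi(0)=0,\qquad\mathbb E\chi(u\cdot r)=0,\qquad\mathbb E\min(\chi(u\cdot r),0)=-a_0<0 .$$

For $2\le t\le T$, consider the objective

$$\chi\Big(\frac{W_t-c}{W_{t-1}}-\frac{\hat W_t-c}{\hat W_{t-1}}\Big)=\chi\big((p_{t-1}-\hat p)\cdot R_t\big). \tag{A.1}$$

It has $J(\pi)=0$ whenever $p_{t-1}$ takes only the values $\hat p$ and $\hat p+u$.

## Appendix B. Technical details for the benchmark input

### B.1 Proof of Lemma 3.1

Let $M\ge1$ bound $|\hat p\cdot r|$ and $|u\cdot r|$ on $K$. Let $[\,\cdot\,]$ denote rounding to a grid of mesh $\eta'\le\eta/2$, chosen below. The pairs $([w],[x])$ with $w\in[w_-,w_+]$ and $|x|\le2M$ form a finite alphabet.

List the words of lengths $0,\dots,k-1$ in order of nondecreasing length. Give them scales $\delta_\sigma>0$ that increase along the list by a factor $\Gamma>4M^2/\eta'$ at each step, the largest being at most $\min(w_-,\eta/(2M))$. The sets

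$$E_\sigma=\{x:\ \eta\delta_\sigma/2\le|x|\le2M\delta_\sigma\}$$

are then pairwise disjoint.

Write $D_t=W_t-\hat W_t$. We attach a word $\sigma_t$ of length $t$ to each state at time $t\le k$. The word $\sigma_0$ is empty. If $D_t\in E_\sigma$ for a word $\sigma$ of length $t-1$, let $\sigma_t$ be $\sigma$ followed by the letter $([\hat W_t],[D_t/\delta_\sigma])$. Otherwise use a fixed word of length $t$. For $t<k$, the control is

$$p_t=\hat p+\frac{\delta_{\sigma_t}}{W_t}\,u\in\mathcal Z .$$

The cash injections cancel in (2.1), so

$$D_t=D_{t-1}\,\hat p\cdot R_t+\delta_{\sigma_{t-1}}\,u\cdot R_t .$$

We claim that $D_t\in E_{\sigma_{t-1}}$ for $1\le t\le k$. We have $|D_{t-1}|\le2M\delta_{\sigma_{t-1}}/\Gamma$, because $D_0=0$ if $t=1$, and by induction and the ordering of the scales if $t>1$. Therefore

$$\big|D_t/\delta_{\sigma_{t-1}}-u\cdot R_t\big|\le2M^2/\Gamma\le\eta' .$$

Since $\eta\le|u\cdot R_t|\le M$, the claim follows.

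Consequently each $\sigma_t$ extends $\sigma_{t-1}$. The word $\sigma_k$, which is a function of $(W_k,\hat W_k)$, lists every $\hat W_t$ and $u\cdot R_t$ with $t\le k$ to within $2\eta'$. As $\hat p\cdot R_t=(\hat W_t-c)/\hat W_{t-1}$, a small enough $\eta'$ gives the required $y_t$. ∎

### B.2 Adaptive observations and foresight

Fix a bound and a modulus of continuity. For $0\le m\le n\le T$, let $\mathcal G_{m,n}$ consist of the functions on $K^n$ of the form

$$G=g(Y_1,\dots,Y_m;\,R_{m+1},\dots,R_n),\qquad Y_s=A_s(Y_1,\dots,Y_{s-1})R_s .$$

Here each $A_s$ is a Borel map into the $2\times d$ matrices with orthonormal rows. The function $g$ is Borel, and $g(y;\cdot)$ has the fixed bound and modulus for every $y$. No continuity in $y$ is required.

Let $Q_n$ be the law, given the history, of a single block $(r_{i+s}+h\xi_s)_{s=1}^n$ with $i$ uniform.

**Lemma B.1** (One block). *If $Nh^{2m}\to\infty$, then $\sup_{G\in\mathcal G_{m,n}}|\int G\,dQ_n-\int G\,df_h^{\otimes n}|\to0$ in probability.*

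*Proof.* Fix $\varepsilon\in(0,1)$. By the Arzelà–Ascoli theorem, the possible functions $g(y;\cdot)$ have a finite uniform $\varepsilon$-net $\{g_a\}$. Replacing $g(y;\cdot)$ by its first nearest net point changes the difference of integrals by at most $2\varepsilon$. If $m=0$, each $\int g_a\,dQ_n$ has the correct mean and variance $O(1/N)$, which proves the lemma. Assume $m\ge1$.

By radial symmetry, $hA\xi$ has a density $\kappa_h=h^{-2}\kappa(\cdot/h)$ that does not depend on $A$, where $\kappa$ is Lipschitz with compact support. For fixed matrices $A=(A_1,\dots,A_m)$ and fixed $y$, put

$$X_i(A,y)=\bar g_a(r_{i+m+1},\dots,r_{i+n})\prod_{s=1}^m\kappa_h(y_s-A_sr_{i+s}),\qquad Z_a=\frac1N\sum_{i=1}^N(X_i-\mathbb EX_i),$$

where $\bar g_a$ is $g_a$ averaged over the noise. Given $i$ and the history, the density of $(Y_1,\dots,Y_m)$ is the product above evaluated at $A=A(y)$. Thus the difference of integrals is at most

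$$2\varepsilon+\sum_a\int_{B^m}|Z_a(A(y),y)|\,dy,$$

where $B$ is a fixed disc. The matrices $A(y)$ do not depend on $y_m$. With $z=(A,y_1,\dots,y_{m-1})$ and $\|\cdot\|$ the $L^1(B)$ norm in $y_m$, it therefore suffices to show that $\sup_z\|Z_a(z,\cdot)\|\to0$ in probability.

Split the indices into at most $2n$ classes, in each of which the windows $\{i+1,\dots,i+n\}$ are disjoint. Fix $z$, and let $S$ be the sum of the independent terms $X_i-\mathbb EX_i$ over one class. By (F1), $\mathbb EX_i^2\le Ch^{-2m}$ pointwise, so

$$\mathbb E\|S\|\le C\sqrt{Nh^{-2m}}=o(N).$$

Integrating in $y_m$ removes one kernel. Hence both $\|X_i\|$ and $\mathbb E\|X_i\|^2$ are at most $Ch^{-2(m-1)}$.

Following Yurinskii (1974), consider the Doob martingale of $\|S\|$. Replacing $X_i$ by an independent copy shows that its $i$th increment is at most $\|X_i\|+\mathbb E\|X_i\|$ in absolute value. Freedman's (1975) inequality states that a centered martingale with increments bounded by $H$ and total conditional variance at most $v$ exceeds $x$ with probability at most $\exp(-x^2/(2v+2Hx))$. It gives

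$$\mathbb P\big(\|S\|>\mathbb E\|S\|+\varepsilon N\big)\le\exp\big(-\varepsilon^2Nh^{2(m-1)}/C\big).$$

Each $X_i$ is $Ch^{-2m-1}$-Lipschitz in $z$. At a cost $O(h)$, we may thus restrict $z$ to a net of mesh $h^{2m+2}$ with at most $h^{-C}$ points. Eventually $Nh^{2(m-1)}\ge h^{-2}$, so the union bound over this net tends to zero. ∎

**Lemma B.2** (Whole paths). *If $Nh^{2m}\to\infty$, then $\sup_{G\in\mathcal G_{m,T}}|\mathbb E^*G-\int G\,d\mu|\to0$ in probability. Consequently, for $1\le k\le T$,*

$$Nh^{2(k-1)}\to\infty\quad\Longrightarrow\quad\sup_\pi\Big|\mathbb E^*F_k^\pi-\int F_k^\pi\,d\mu\Big|\to0\ \text{ in probability}. \tag{B.1}$$

*Proof.* Given the restart times, the bootstrap law is a product of laws $Q_n$. Consider a block in positions $s+1,\dots,s+n$, and fix all returns outside it. Then $G$, as a function of the block, belongs to $\mathcal G_{m',n}$ with $m'=\min(n,(m-s)_+)\le m$. Indeed, any later observation depends on the block only through the observations made within it. Lemma B.1 lets us replace the factors by $f_h^{\otimes n}$ one at a time, and (F1) replaces $f_h$ by $f$.

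For (B.1), choose $A_s$ measurably so that its row space contains $\hat p$ and $p_{s-1}$. By induction, $Y_1,\dots,Y_{k-1}$ determine both wealth paths up to time $k-1$, and hence $p_{k-1}$. Given these, compactness shows that $F_k^\pi$ is continuous in $R_k,\dots,R_T$ with a bound and modulus independent of $\pi$. So $F_k^\pi\in\mathcal G_{k-1,T}$. ∎

**Lemma B.3** (Optimality of the benchmark). *Under Assumption Z, if $F$ is convex in $(W_1,\dots,W_T)$, then $L_k=U_k$ for $1\le k\le T$. In particular, $V=J(\hat\pi)$.*

*Proof.* We work under $\mu$. Let $\mathcal H$ be generated by $\hat p\cdot R_1,\dots,\hat p\cdot R_k$ and $R_{k+1},\dots,R_T$. It determines the benchmark path.

As $\mathcal Z$ is connected, $\{p\cdot r:p\in\mathcal Z\}$ is an interval $[a_-(r),a_+(r)]$. So $F_k^\pi$ minimizes $F$ over $W_{k+1},\dots,W_T$ subject to the linear constraints

$$a_-(R_t)W_{t-1}\le W_t-c\le a_+(R_t)W_{t-1},\qquad t>k .$$

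It is therefore an $\mathcal H$-measurable convex function of $(W_1,\dots,W_k)$.

For $t\le k$, independence and Assumption Z give $\mathbb E[R_t\mid\mathcal H,R_1,\dots,R_{t-1}]=(\hat p\cdot R_t)\mathbf 1$. Induction in (2.1) yields $\mathbb E[W_t\mid\mathcal H]=\hat W_t$. By Jensen's inequality, $\int F_k^\pi\,d\mu\ge U_k$. ∎

### B.3 Proof of Theorem 3.1

Sufficiency in both parts is (B.1) with $k=T$.

For necessity, set $k=T-1$ and pass to a subsequence on which $Nh^{2k}\le\lambda$, where $0<\lambda<\infty$. Put $\eta=(\lambda/N)^{1/(2k)}\ge h$, and use the control of Lemma 3.1 before time $k$. By (F1), the hypothesis of that lemma fails with probability $O(\eta)$, also conditionally on the indices.

Call $j$ a *match* if

$$|y_t-\Lambda r_{j+t}|\le(1+\|\Lambda\|)\eta\qquad\text{for all }t\le k. \tag{B.2}$$

If $I_t=j+t$ for all $t\le k$ and the hypothesis of Lemma 3.1 holds, then $j$ is a match. If $r_{j+t}$ is independent of $y_t$, the $t$th inequality has probability at most $C_1\eta^2$, for a constant $C_1$.

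**Step 1: the last decision.** Let $\tau=\min(1/T,\,1/(2\lambda C_1^k))$ and $n=\lfloor\tau N\rfloor$. The table $\mathcal J=\{0,T,\dots,(n-1)T\}$ has disjoint windows $\{j+1,\dots,j+T\}$. Fix $\gamma\in(0,1]$ and a Borel set $S\subset K$.

At time $k$, find the smallest match $j^*\in\mathcal J$. If it exists and $r_{j^*+T}\in S$, *bet* by holding $\hat p+\gamma u$. Otherwise hold $\hat p$. Call this control $\pi_N$.

Write $x=(\hat W_1,\dots,\hat W_k)$. Let $\Psi(x,r)$ be the change in $F$ caused by the bet when the two wealths agree up to time $k$ and the last return is $r$. By uniform continuity and (F2),

$$\mathbb EJ_N(\pi_N)=J(\hat\pi)+\mathbb E\big[\mathbf 1_{\rm bet}\Psi(x,r_{I_T})\big]+o(1).$$

**Step 2: the value of the bet.** Suppose $a,a'\ge0$ satisfy, for all $x$,

$$\int\Psi(x,r)f(r)\,dr\le a,\qquad\int_S\Psi(x,r)f(r)\,dr\le-a' .$$

Condition on the indices, which we may take to be distinct by (F2). Then $(x,y)$ is independent of $r_{I_T}$. If $I_T=j+t$ for some $j\in\mathcal J$ and $1\le t\le k$, delete that $j$ from the table. It is a match with probability at most $C_1\eta^2$, so the deletion costs $o(1)$.

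Now $j^*$ does not depend on $r_{I_T}$. On the event $\mathcal E=\{j^*\text{ exists and }j^*+T=I_T\}$, the bet is made exactly when $r_{I_T}\in S$. Off $\mathcal E$, the decision does not depend on $r_{I_T}$. Integrating out $r_{I_T}$ gives

$$\mathbb E\big[\mathbf 1_{\rm bet}\Psi(x,r_{I_T})\big]\le a-a'\,\mathbb P(\mathcal E)+o(1).$$

With probability $q^kn/N$, there is no restart and $I_1-1\in\mathcal J$. In that case $I_1-1$ is a match with probability $1-o(1)$. The other windows are independent of $y$, so the probability that any of them matches is at most $n(C_1\eta^2)^k\le1/2$. Hence, along the subsequence,

$$\limsup\mathbb EJ_N(\pi_N)\le J(\hat\pi)+a-\rho a',\qquad\rho=\tfrac12\tau(\liminf q)^k>0. \tag{B.3}$$

The constant $\rho$ does not depend on $\gamma$.

**Step 3: part (i).** Take the objective (A.1) with $t=T$, and let $\gamma=1$ and $S=\{\chi(u\cdot r)<0\}$. Then $J(\pi_N)=J(\hat\pi)=0$, and we may take $a=0$ and $a'=a_0$. By (B.3), $\mathbb E\sup|J_N-J|\ge\rho a_0-o(1)$.

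**Step 4: part (ii).** For small $\gamma$, the bet leaves $W_T$ below $e^{\beta T}\hat W_T$. For both CD and CS we then have

$$\Psi(x,r)=-2\gamma(e^{\beta T}-1)\,x_k\,(x_k\,\hat p\cdot r+c)\,(u\cdot r)+\gamma^2x_k^2(u\cdot r)^2 .$$

Assumption Z gives $\mathbb E[u\cdot r\mid\hat p\cdot r]=0$. So the first term has mean zero, and $S=\{u\cdot r>0\}$ has positive probability. We may thus take $a=C\gamma^2$ and $a'=\gamma/C$ for all small $\gamma$. By (B.3) and Lemma B.3, a small enough $\gamma$ gives $\limsup\mathbb EV_N<J(\hat\pi)=V$ along the subsequence. ∎

### B.4 Proof of Theorem 3.2

A trade of ordinary size destroys the memory of Lemma 3.1. Once future returns are approximately known, however, a trading plan can be stored in another way.

**Lemma B.4** (Carrying a plan). *Let $1\le k<T$ and $\varepsilon>0$. There exist $h_0>0$ and a control for times $k+1,\dots,T-1$ with the following property. Take any plan $\bar p_k,\dots,\bar p_{T-1}\in\mathcal Z$ and any forecast $\bar r_{k+1},\dots,\bar r_T\in K$ with all $|u\cdot\bar r_t|\ge\varepsilon$. Then some Borel rule $W_k\mapsto p_k$ ensures $|p_t-\bar p_t|\le\varepsilon$ for all $t\ge k$, whenever $R_t\in K$ and $|R_t-\bar r_t|\le h_0$ for all $t>k$.*

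*Proof.* Take a finite $\varepsilon/2$-net $\mathcal Z_0$ of $\mathcal Z$ inside its relative interior. Choose $s_0>0$ such that $s_0|u|\le\varepsilon/2$ and $p+su\in\mathcal Z$ for all $p\in\mathcal Z_0$ and $|s|\le s_0$. Put $\ell=w_-\varepsilon s_0$.

Define finite sets of messages backwards in time, by $\mathcal M_{T-1}=\mathcal Z_0$ and $\mathcal M_t=\mathcal Z_0\times K_t\times\mathcal M_{t+1}$. Here $K_t$ is a finite $\eta_t$-net inside $\{r\in K:|u\cdot r|\ge\varepsilon\}$, and $\eta_t>0$ satisfies

$$4\eta_tw_+\max_{\mathcal Z}|p|<\ell/|\mathcal M_{t+1}| .$$

For each $t>k$, cut the circle $\mathbb R/\ell\mathbb Z$ into equal arcs labelled by $\mathcal M_t$. At time $t$ the control reads the label of the arc containing $W_t$.

Given a message $(p,\tilde r,m')$ at time $t<T-1$, the control holds $p+su$. Here $s$ is the smallest number in $[-s_0,s_0]$ for which $W_t(p+su)\cdot\tilde r+c$ is the midpoint of arc $m'$ modulo $\ell$. Such an $s$ exists, because this expression covers an interval of length at least $2\ell$. If $|R_{t+1}-\tilde r|\le2\eta_t$, then $W_{t+1}$ lies in arc $m'$. At time $T-1$ the control holds the portfolio named by the message.

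At time $k$, act on the message obtained by rounding the plan and forecast to these nets. Any positive $h_0$ not exceeding the $\eta_t$ works. ∎

**Lower bound.** Since $F^\pi\ge F_k^\pi$, (B.1) gives

$$V_N\ge L_k-o_{\mathbb P}(1). \tag{B.4}$$

**Upper bound.** Use Lemma 3.1 with $\eta=\max(h,1/N)$, so that $N\eta^{2k}\to0$. Define matches by (B.2), now among all $N$ indices. Since $b_N\to\infty$, with probability $1-o(1)$ there is no restart and $i=I_1-1$ is a match.

Any other match $j$ must then satisfy $|\Lambda r_{j+t}-\Lambda r_{i+t}|\le C\eta$ for all $t\le k$. This has probability $O(\eta^{2k})$ if the two windows of length $k$ are disjoint. For each of the at most $2k$ remaining $j\ne i$, the inequality for $t=1$ has probability $O(\eta^2)$. So $i$ is the only match with probability $1-o(1)$.

At time $k$, let the control take the smallest match $j$ and apply Lemma B.4. The forecast is $r_{j+k+1},\dots,r_{j+T}$, and the plan is one that attains $F_k^{\hat\pi}(r_{j+1},\dots,r_{j+T})$. If there is no match, or the forecast is not admissible, the control holds $\hat p$ at time $k$. The forecast belonging to $i$ is inadmissible with probability $O(\varepsilon)$.

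Eventually $h\le h_0$. Outside an event of probability $O(\varepsilon)+o(1)$, uniform continuity then bounds the realized objective by

$$F_k^{\hat\pi}(r_{i+1},\dots,r_{i+T})+e(\varepsilon)+o(1),$$

where $e(\varepsilon)\to0$ as $\varepsilon\to0$. The first term has mean $U_k$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\limsup\mathbb EV_N\le U_k$. Together with (B.4), this proves (i).

For (ii), Lemma B.3 gives $L_k=U_k$. By (B.4), $\mathbb E(U_k-V_N)_+\to0$. With (i), this implies $\mathbb E|V_N-U_k|\to0$.

For (iii), the CS objective is nonincreasing in each $W_t$, so an investor with foresight does best by maximizing every period's return. Starting at time $k$ instead of $k+1$ lowers no wealth. It strictly lowers the shortfall at time $k+1$ when $u\cdot R_{k+1}>0$, which has positive probability. Finally, $U_T=V$ by Lemma B.3. ∎

## Appendix C. Proof of Theorem 3.3

### C.1 Sufficiency

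Assume $Nh/\log N\to\infty$. Fix $\varepsilon\in(0,1)$ and cut $\mathbb R$ into cells of length $\varepsilon h$. We evaluate $F$ at the midpoints of the cells of $W_1,\dots,W_T$, clipped to $[w_-,w_+]$, and at the benchmark path computed without noise. This changes $F$ by $o(1)$, uniformly.

The dollar holdings $x=Wp$ lie in the compact set $\mathcal X=[w_-,w_+]\mathcal Z$, on which $|x|\ge w_-/\sqrt d$. Given $x$ and $r$, the next wealth has density

$$w\mapsto\frac1{h|x|}\,\kappa_1\Big(\frac{w-x\cdot r-c}{h|x|}\Big),$$

where $\kappa_1$ is Lipschitz and supported in $[-1,1]$. This density changes by $O(\varepsilon)$ in $L^1$ if we average it over each cell. The same is true if we move $x$ within $\mathcal X$ by at most $\varepsilon h$.

Take a control $\pi(t,W)$, and extend its holdings outside $[w_-,w_+]$ by a fixed element of $\mathcal X$. Modify the wealth process in two ways. After each period, redraw the wealth uniformly from its cell. Before each period, round the holdings to a fixed $\varepsilon h$-net $\mathcal X_0$ of $\mathcal X$. Conditionally on $r_{I_1},\dots,r_{I_T}$, this changes the law of the wealth path by $O(\varepsilon)$ in total variation.

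In the modified process, the holdings at time $t$ in cell $E$ are drawn from a law $\nu_{t,E}$ on $\mathcal X_0$ that depends only on $\pi$. Let $g_\nu$ be the expected objective given the noiseless returns. Using (F1) for the second equality, we have, uniformly in $\pi$,

$$J_N(\pi)=\mathbb E^*g_\nu(r_{I_1},\dots,r_{I_T})+O(\varepsilon)+o(1),\qquad J(\pi)=\int g_\nu\,d\mu+O(\varepsilon)+o(1).$$

The function $g_\nu$ is affine in each $\nu_{t,E}$ separately. So $|\mathbb E^*g_\nu-\int g_\nu\,d\mu|$ attains its maximum when every $\nu_{t,E}$ is a point mass. There are $O(1/(\varepsilon h))$ reachable cells and $O((\varepsilon h)^{-d})$ net points. For fixed $\varepsilon$, the logarithm of the number of such choices is $O(h^{-1}\log(1/h))=o(N)$. Apply (F3) and let $\varepsilon\to0$. ∎

### C.2 Necessity

Pass to a subsequence on which $h\le\eta:=\lambda(\log N)/N$, where $0<\lambda<\infty$. Take the objective (A.1) with $t=3$. We build a control $\pi_N$ that holds $\hat p$ except at times 1 and 2, with $p_2\in\{\hat p,\hat p+u\}$. Then $J(\pi_N)=0$. The construction uses a random colouring, over which $\mathbb E$ also averages. It suffices to show that $\limsup\mathbb EJ_N(\pi_N)<0$.

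**Step 1: sorting the history.** Cut $\mathbb R$ into half-open cells of length $2w_0|\hat p|\eta$. Let $\mathcal J=\{0,3,\dots,3(n-1)\}$, with $n=\lfloor\tau N\rfloor$ and $\tau\le1/3$. Assign the window $\{j+1,j+2,j+3\}$, $j\in\mathcal J$, to the cell $E_j$ containing $w_0\,\hat p\cdot r_{j+1}+c$. If $I_1=j+1$, symmetry of the noise gives $W_1\in E_j$ with probability at least $1/2$, for every history.

Let $m=\lfloor(\log N)/12\rfloor$, and call a cell *light* if it has at most $m$ windows. By (F1) and Markov's inequality, $E_j$ fails to be light with probability at most $Cn\eta/m$. Fix $\tau>0$ so small that this is at most $1/2$ for large $N$.

**Step 2: the control.** Let $L=\lfloor N^{1/4}\rfloor$ and $p^a=\hat p+(a/L)u$ for $1\le a\le L$. For a window $j$ in a cell $E$ with midpoint $w_E$, put

$$z_{j,a}=w_E\,p^a\cdot r_{j+2}+c .$$

There is a constant $C_2$ such that, with $\ell=C_2\eta$, the conditions $W_1\in E$, $p_1=p^a$ and $I_2=j+2$ imply $|W_2-z_{j,a}|\le\ell/2$.

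Cut a second copy of $\mathbb R$ into half-open intervals of length $\ell$, and colour them red or black by independent fair coins. Say that $a$ *fits* $E$ if the following holds for every window $j$ in $E$: both intervals meeting $[z_{j,a}-\ell/2,\,z_{j,a}+\ell/2]$ are red if $\chi(u\cdot r_{j+3})<0$, and both are black otherwise.

At time 1, if $W_1$ lies in a light cell with a fitting index, hold $p^a$ for the first such index. Otherwise hold $\hat p$. At time 2, hold $\hat p+u$ if $W_2$ is red and $\hat p$ if it is black.

Condition on all $r_{j+1}$, $j\in\mathcal J$, and consider a nonempty light cell. By (F1), any two of its at most $mL$ points $z_{j,a}$ are within $2\ell$ of each other with probability $O(L\eta)$. Since $(mL)^2L\eta\to0$, all of them are more than $2\ell$ apart with probability $1-o(1)$. They then use disjoint sets of intervals. Given the history, the indices $a$ therefore fit independently, each with probability at least $4^{-m}\ge N^{-1/8}$. Hence the cell has a fitting index with probability $1-o(1)$.

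**Step 3: its bootstrap value.** By continuity of $\chi$,

$$\mathbb EJ_N(\pi_N)=\mathbb E\big[\mathbf 1_{\{W_2\text{ red}\}}\,\chi(u\cdot r_{I_3})\big]+o(1).$$

Condition on the indices and restart times. By (F2) we may take the indices to be distinct. There are three cases.

(a) The index $I_3$ lies in no window. Then the colour of $W_2$ is independent of $r_{I_3}$, and the conditional expectation is zero.

(b) The index $I_3$ lies in window $j$, and $I_1\ne j+1$. Deleting $j$ from the table makes the colour of $W_2$ independent of $r_{I_3}$. The deletion affects the control only in the cell $E_j$, which contains $W_1$ with probability $O(\eta)$. So the conditional expectation is $O(\eta)$.

(c) The index $I_3$ lies in window $j$, and $I_1=j+1$. This happens together with a restart in the first two transitions with probability $O(1/N)$. It happens without such a restart with probability $q^2n/N$, and then $I_t=j+t$ for $t\le3$. Consider the event that $W_1\in E_j$ and $E_j$ is light. It has probability at least $1/4$ and is independent of $r_{j+3}$. Off this event, $p_1$ does not depend on $r_{j+3}$, so the contribution is zero. On it, apart from a set of probability $o(1)$, $W_2$ is red exactly when $\chi(u\cdot r_{j+3})<0$. The conditional expectation is therefore at most $-a_0/4+o(1)$.

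Adding the three cases gives

$$\limsup\mathbb EJ_N(\pi_N)\le-\tfrac14\,\tau a_0(\liminf q)^2<0. \qquad ∎$$
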